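# GIBBS CLASSIFIERS WITH VECTOR LABELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Bayes rules for dependent observations with an exponential or Gaussian Gibbs prior are known to reduce to minimum cuts when the cluster labels are numbers. We consider labels that form a finite set $\mathcal M\subset\mathbb Q^d$. The features are arbitrary rational vectors, and the graph of dependence and its nonnegative weights are arbitrary.

For the exponential model, built on the $\ell_1$ distance, the rule reduces to minimum cuts if $\mathcal M$ is closed under coordinatewise medians and the convex hulls of its planar projections satisfy a parity condition. For the Gaussian model, built on the squared Euclidean distance, it reduces to one minimum cut if $\mathcal M$ is a distributive lattice whose upward edges make no obtuse angles and whose squares are rectangles.

In each model the problem is NP-hard for every other fixed label set. Both conditions can be tested in polynomial time, and both hold automatically for $d=1$.

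## 1. Introduction

A Gibbs prior expresses the tendency of related observations to fall into similar clusters. The optimal decision then couples all the observations, and one needs to know when it can be computed exactly. Greig, Porteous, and Seheult [1] did this for two labels by a minimum cut. Zalesky [2] treated any $k+1$ labels on the real line. For $n$ observations, he reduced the exponential model to $k$ independent cuts in networks with $n+2$ nodes, and the Gaussian model to one cut in a network with $kn+2$ nodes.

Linearly ordered labels are now well understood. Hochbaum [3] treated convex data terms with the exponential prior. Ishikawa [4] allowed arbitrary data terms and convex priors, and Schlesinger and Flach [5] allowed all submodular pairwise terms. For the current cost of a single cut see [6]. If arbitrary data terms are admitted, a linear order making the prior submodular is necessary unless P = NP [7].

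Colours, displacements, and multichannel measurements are vectors. Their data terms are distances rather than arbitrary functions, so a linear order need not be necessary. Two general results are closest to this situation. First, if every feature is itself a label, the exponential model is a multifacility location problem. It is solved by cuts for median sets [8] and is NP-hard for nonmodular metrics [9]; see [10] for general graph metrics. Noisy features, however, need not be labels. Second, Thapper and Živný [11] proved that every finite family of rational cost functions on a finite domain gives a problem that is either solved by a linear programming relaxation or NP-hard. Their criterion is algebraic. It does not describe the tractable label sets geometrically or provide a reduction to cuts.

In this paper we extend both theorems of [2] to vector labels as far as is possible unless P = NP. Features are arbitrary rational vectors, and graphs and nonnegative weights are unrestricted. The exponential model reduces to cuts for the label sets that we call *balanced*, and is NP-hard for all others (Theorem 7). The Gaussian model reduces to a cut for *orthogonal lattices*, and is NP-hard for all others (Theorem 9). For $d=1$ our networks have the numbers of nodes quoted above.

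Balanced sets need not be products of chains or sublattices of $\mathbb R^d$, and not every median set is balanced. For example, take the integer points satisfying $|a^\alpha|+|a^\gamma|\le R$ for all coordinates $\alpha\ne\gamma$. This median set is always balanced in the plane. For $d\ge3$ it is balanced exactly when $R$ is even.

The main new steps are the exactness of a relaxation (Theorem 3) and a structure theorem for nearest-point maps (Proposition 8). Several tools are borrowed. The threshold encoding comes from [2]–[4]. Changing signs to remove frustration goes back to Harary [12] and was used for segmentation in [13]. The hardness gadget made of two-element sets follows [7, 11]. A relation between monotone projections and lattice operations is known for convex sets [14].

## 2. Description of the models

Let $G=(V,E)$ be a directed graph with $V=\{1,\dots,n\}$. Observation $i$ has a feature $f_i\in\mathbb Q^d$ and an unknown label $m_i$ in a finite set $\mathcal M\subset\mathbb Q^d$, where $|\mathcal M|\ge2$. Coordinates are written as superscripts. Put
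$$\rho(a,b)=\|a-b\|_1\quad\text{(exponential model)},\qquad \rho(a,b)=\|a-b\|^2\quad\text{(Gaussian model)},$$
where $\|\cdot\|$ is the Euclidean norm. The prior is proportional to $\exp\{-\sum\beta_{ij}\rho(m_i,m_j)\}$, and the likelihood to $\exp\{-\sum\lambda_i\rho(f_i,m_i)\}$. The weights $\lambda_i,\beta_{ij}$ are nonnegative rationals. As in [2], the optimal Bayes rule minimizes
$$U(\mathbf m)=\sum_{i\in V}\lambda_i\rho(f_i,m_i)+\sum_{(i,j)\in E}\beta_{ij}\rho(m_i,m_j),\qquad \mathbf m\in\mathcal M^V. \tag{1}$$
We denote it by $\widehat{\mathbf m}_{\exp}$ or $\widehat{\mathbf m}_{\rm gaus}$.

We use the following standard fact [15]. Consider a function of Boolean variables that is a sum of linear terms and of terms $c|y-y'|$ or $-cyy'$ with $c\ge0$. Its minimum under constraints of the form $y\le y'$ is found by one minimum cut. The network has a source, a sink, and one inner node for each variable.

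**Label sets for the exponential model.** In this model we discard the coordinates that are constant on $\mathcal M$. A *gap* of axis $\alpha$ is an interval $t=(t^-,t^+)$ between two consecutive values of the coordinate $\alpha$ on $\mathcal M$. Its length is $w(t)$, and $T$ is the set of gaps of all axes. The *code* of a label $a$ is the vector $\chi_a\in\{0,1\}^T$ given by
$$\chi_a(t)=\mathbb 1_{(a^\alpha\ge t^+)}.$$

The coordinatewise median of three labels corresponds to the majority of their codes. If $\mathcal M$ is closed under medians, it has the Baker–Pixley property [16]:

**(BP)** If a Boolean vector agrees with some code on each pair of gaps in $T'\subseteq T$, then it agrees with a single code on all of $T'$.

Indeed, for $|T'|\ge3$, omit three different gaps in turn, use induction, and take the median.

For $\alpha\ne\gamma$, let $Q_{\alpha\gamma}$ be the convex hull of the projection of $\mathcal M$ to the plane of these two axes. It may be a segment. A *link* is a segment $[p,q]$ in the boundary of $Q_{\alpha\gamma}$, parallel to neither axis, whose two ends are the only projected labels on it. The link *crosses* those gaps of axes $\alpha$ and $\gamma$ that lie between $p$ and $q$.

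**Definition 1.** The set $\mathcal M$ is *balanced* if it is closed under medians and there are signs $\sigma(t)=\pm1$, $t\in T$, with the following property. For each link $[p,q]$, the number $\sigma(t)(\chi_q(t)-\chi_p(t))$ is the same for all gaps $t$ that the link crosses.

Thus every gap receives a direction, and a link goes either along all the gaps it crosses or against all of them.

**Label sets for the Gaussian model.**

**Definition 2.** The set $\mathcal M$ is an *orthogonal lattice* if there are a finite partially ordered set $P$, a point $o$, and nonzero vectors $v_p$, $p\in P$, such that
$$\mathcal M=\Big\{m(I)=o+\sum_{p\in I}v_p:\ I\text{ is a down-set of }P\Big\},$$
where $\langle v_p,v_q\rangle\ge0$ for all $p,q$, and $\langle v_p,v_q\rangle=0$ for incomparable $p,q$.

*Remark 1.* A set on the line has no links and is therefore balanced. It is also an orthogonal lattice, with $P$ a chain.

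## 3. Evaluation of optimal classifiers

**Evaluation of $\widehat{\mathbf m}_{\exp}$.** Let $\mathcal M$ be balanced, and fix its signs. In this subsection the data term $\lambda_i\|f_i-a\|_1$ may be replaced by any sum $\sum_\alpha g_i^\alpha(a^\alpha)$ of convex functions with rational values at the ends of the gaps.

Let $\kappa_i(t)=(g_i^\alpha(t^+)-g_i^\alpha(t^-))/w(t)$. These slopes are nondecreasing along each axis. For $S\subseteq V$ and for a family $\mathbf x=(x_i)_{i\in V}$ of vectors in $\{0,1\}^T$, put
$$u_t(S)=\sum_{i\in S}\kappa_i(t)+\sum_{(i,j)\in E}\beta_{ij}|\mathbb 1_S(i)-\mathbb 1_S(j)|,\qquad 
W(\mathbf x)=\sum_{t\in T}w(t)\,u_t(\{i:x_i(t)=1\}).$$
On families of codes, $W$ differs from $U$ by a constant.

Let $s$ equal or precede $t$ on the same axis. Submodularity of cuts and the inequalities $\kappa_i(s)\le\kappa_i(t)$ give $u_s(A\cup B)+u_t(A\cap B)\le u_s(A)+u_t(B)$. Hence
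$$\begin{aligned}
u_t(A\cap B)&\le u_t(B)&&\text{if $A$ minimizes }u_s,\\
u_s(A\cup B)&\le u_s(A)&&\text{if $B$ minimizes }u_t.
\end{aligned}\tag{2}$$
In particular, minimizers of the functions $u_t$ can be chosen nested along each axis. This is Theorem 2 of [2].

We now relax the requirement that each $x_i$ be a code. Join two gaps if some link crosses both, and call the connected components *classes*. Put $y(t)=x(t)$ if $\sigma(t)=1$, and $y(t)=1-x(t)$ otherwise. Let $\mathcal L\subseteq\{0,1\}^T$ be defined by all the inequalities
$$y(s)\le y(t),\qquad s,t\text{ in the same class},\tag{3}$$
that hold for every code. A vector in $\mathcal L$ need not be monotone along an axis. We shall show that minimizing over $\mathcal L^V$ nevertheless solves the original problem.

Write $s\sim t$ if the two gaps have the same class and the same sign. In that case an inequality $x(s)\le x(t)$ valid for all codes is valid on $\mathcal L$. The common end of consecutive gaps $s,t$ of an axis is a *break* if $s\not\sim t$. The breaks divide the range of each coordinate into *blocks*. Reversing an axis complements $x(t)$ and changes $\sigma(t)$ for its gaps, but preserves $y$, the classes, and the breaks. We may therefore reverse axes freely.

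Draw axis $\alpha$ horizontally and axis $\gamma$ vertically. Let $\Gamma$ be the part of the upper boundary of $Q_{\alpha\gamma}$ running from the highest of its leftmost points to the leftmost of its highest points. Unless it is a single point, $\Gamma$ is a union of links and is the graph of a strictly increasing concave function. It has two properties.

**(G1)** If $p\in\Gamma$, no other point of $Q_{\alpha\gamma}$ lies weakly to the left of $p$ and weakly above it.

**(G2)** Suppose that a point of $\Gamma$, other than an end of $\Gamma$, has a break as one coordinate. Then it is a projected label and both its coordinates are breaks. We call such points *joints*. They divide $\Gamma$ into arcs, and all gaps crossed by one arc are equivalent under $\sim$.

The first property is immediate. For the second, all gaps crossed by one link of $\Gamma$ are equivalent by Definition 1. So no interior point of a link has a break as a coordinate. At the common end of two links, each coordinate is a break exactly when the gaps of the first link are not equivalent to those of the second.

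Let $H$ be the smallest box with sides parallel to the axes that contains $\mathcal M$. Call a point $z$ *admissible* if it is interior to $H$ and its projections lie in all the polygons $Q_{\alpha\gamma}$. Given such a point, a gap in a block $[\xi,\xi']$ of axis $\alpha$ is

- *low* if $z^\alpha\ge\xi'$;
- *high* if $z^\alpha\le\xi$;
- *free* otherwise.

Since $z$ is interior to $H$, the value $\xi'$ in the first case and the value $\xi$ in the second are breaks. Let $\pi_zx$ be obtained from $x$ by putting $1$ at the low gaps and $0$ at the high gaps.

**Proposition 1.** *If $z$ is admissible and $x\in\mathcal L$, then $\pi_zx$ is a code.*

*Proof.* Put $x'=\pi_zx$. We apply (BP). On one axis the free gaps form at most one block, and $x$ is nonincreasing on that block. Hence $x'$ is nonincreasing along the axis and agrees there with a code.

Suppose that no code agrees with $x'$ on a horizontal gap $s$ and a vertical gap $t$. After reversing axes we may assume that $x'(s)=0$ and $x'(t)=1$. Thus
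$$\chi_a(t)\le\chi_a(s)\quad\text{for all }a\in\mathcal M.\tag{4}$$
Both entries are then $0$ at the start of $\Gamma$ and $1$ at its end, so $\Gamma$ crosses both gaps.

If $s$ is high, there is a break $\xi$ with $z^\alpha\le\xi\le s^-$. The point $(\xi,\eta)$ of $\Gamma$ is a joint. We have $\eta\le t^-$ by (4) and $z^\gamma\le\eta$ by (G1). So $t$ is high, contrary to $x'(t)=1$.

If $t$ is low, there is likewise a joint $(\xi,\eta)$ with $t^+\le\eta\le z^\gamma$. Then $s^+\le\xi\le z^\alpha$ by (4) and (G1). So $s$ is low, contrary to $x'(s)=0$.

Both gaps are therefore free, and $x$ itself violates (4). Consequently $s\not\sim t$, and some joint $(\xi,\eta)$ separates the arcs crossing $s$ and $t$. By (4), $\xi\ge s^+$ and $\eta\le t^-$. Since both gaps are free, $z^\alpha<\xi$ and $z^\gamma>\eta$. This contradicts (G1). □

For a linear function $\ell(a)=\sum_\alpha\ell^\alpha a^\alpha$, write
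$$\ell[x]=\sum_{t\in T}\ell^{\alpha(t)}w(t)x(t),$$
where $\alpha(t)$ is the axis of $t$.

**Proposition 2.** *Let $z$ be admissible. Let $\ell$ depend only on the coordinates $\alpha,\gamma$ and attain its minimum over $Q_{\alpha\gamma}$ at the projection of $z$. Then $\ell[\pi_zx]\le\ell[x]$ for all $x\in\mathcal L$.*

*Proof.* If $\ell\ne0$, both its coefficients are nonzero, because $z$ is interior to $H$. After reversing axes and scaling, $\ell(a)=\theta a^\alpha-a^\gamma$ with $\theta>0$. The projection of $z$ then lies on $\Gamma$ and is not an end of it. We have
$$\ell[x]-\ell[\pi_zx]=\sum_{t\text{ high}}\ell^{\alpha(t)}w(t)x(t)+\sum_{t\text{ low}}\ell^{\alpha(t)}w(t)(x(t)-1).$$
The change $(a^\alpha,a^\gamma)\mapsto(-a^\gamma,-a^\alpha)$ exchanges the roles of the two sums. It suffices to show that the first is nonnegative.

Let $t$ be a high vertical gap. There is a break $\eta$ with $z^\gamma\le\eta\le t^-$, and the point of $\Gamma$ at height $\eta$ is a joint. The link $[p,q]$ of $\Gamma$ crossing $t$, with lower end $p$, comes after this joint. Hence its slope is at most $\theta$, and all the gaps it crosses are high.

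These gaps are equivalent under $\sim$. On any two of them $x$ agrees with a code: equal entries are supplied by $p$ and $q$, and unequal entries by the definition of $\mathcal L$. By (BP), $x$ agrees on all of them with the code of a label $c$.

Let $X$ and $Y$ be the sums of $w(s)x(s)$ over the horizontal and the vertical gaps of the link, respectively. The median of $p$, $q$, and the projection of $c$ is $p+(X,Y)$. It is a projected label, so it lies on or below the line of the link. Thus $\theta X-Y\ge0$.

Different links of $\Gamma$ cross different gaps. Summing over the links just considered accounts for all high vertical gaps. The remaining high gaps contribute nonnegative terms. □

**Theorem 3.** *Let $\mathcal M$ be balanced, and let the slopes $\kappa_i(t)$ be nondecreasing along each axis. Then the minimum of $W$ over $\mathcal L^V$ is attained at a family of codes. If the slopes are strictly increasing, every minimizer is a family of codes.*

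*Proof.* On $H^V$ consider the convex piecewise linear function
$$\widetilde U(\mathbf z)=\sum_{t\in T}\int_{t^-}^{t^+}u_t(\{i:z_i^{\alpha(t)}>r\})\,dr.$$
Up to a constant, this is $U$ with its data terms interpolated linearly on the gaps.

Choose $\varepsilon>0$ smaller than every $w(t)$ and than the distance from the mean of the labels to the boundary of $H$. Let $\mathbf z$ minimize $\widetilde U$ under two kinds of constraints: each $z_i$ projects into all the polygons $Q_{\alpha\gamma}$, and each $z_i$ stays at distance at least $\varepsilon$ from every facet of $H$. The mean of the labels satisfies these constraints, so $\mathbf z$ exists. Every $z_i$ is admissible.

By linear programming duality, there are linear functions $\ell_i$ such that $\mathbf z$ minimizes $\widetilde U-\sum_i\ell_i(z_i)$ over all of $H^V$. Each $\ell_i$ is a nonnegative combination of the left sides of constraints $\ell\ge\mathrm{const}$ that are active at $z_i$. We claim that
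$$\ell_i[\pi_{z_i}x]\le\ell_i[x],\qquad x\in\mathcal L.\tag{5}$$
For a constraint of the first kind this is Proposition 2. If $z_i^\alpha$ is at distance $\varepsilon$ from its least value, axis $\alpha$ has no low gaps, so the inequality holds for $\ell(a)=a^\alpha$. The opposite facet is symmetric. This proves (5).

Define $u'_t$ and $W'$ using the slopes $\kappa_i(t)-\ell_i^{\alpha(t)}$. These are again nondecreasing, so (2) applies to $u'_t$. Up to a constant, $\widetilde U-\sum_i\ell_i$ is the integral above with $u'_t$ in place of $u_t$. Nested minimizers of the $u'_t$ define a point of $H^V$ at which all the integrands are minimal. The integrands at $\mathbf z$ must therefore be minimal almost everywhere. In particular, both
$$\{i:z_i^{\alpha(t)}>t^-\}\quad\text{and}\quad\{i:z_i^{\alpha(t)}\ge t^+\}$$
minimize $u'_t$.

Now take any $\mathbf x\in\mathcal L^V$ and put $x'_i=\pi_{z_i}x_i$. For a gap $t$ in a block $[\xi,\xi']$ of axis $\alpha$, this replaces $S=\{i:x_i(t)=1\}$ by
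$$(S\cap A)\cup B,\qquad A=\{i:z_i^\alpha>\xi\},\quad B=\{i:z_i^\alpha\ge\xi'\}.$$
The set $A$ minimizes $u'$ at the first gap of the block, and $B$ at the last. By (2), the replacement does not increase $u'_t$. Hence $W'(\mathbf x')\le W'(\mathbf x)$. Since $W(\mathbf x)=W'(\mathbf x)+\sum_i\ell_i[x_i]$, inequality (5) gives $W(\mathbf x')\le W(\mathbf x)$. By Proposition 1, $\mathbf x'$ is a family of codes.

Finally, let the slopes be strictly increasing and let $\mathbf x$ be any minimizer. Add to $W$ a small positive multiple of the Hamming distance to $\mathbf x$. The slopes remain increasing, and $\mathbf x$ becomes the only minimizer. By the first assertion it is a family of codes. □

The linear program serves only in the proof. The algorithm does not solve it.

**Corollary 4.** *For a balanced set $\mathcal M$ and separable convex data terms, $\widehat{\mathbf m}_{\exp}$ is found by independent minimum cuts, one for each class. The networks have $n|T|$ inner nodes and $O(|E||T|+n|T|^2)$ arcs in total.*

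*Proof.* Let $D$ be a common denominator of the values of $U$. Add $\delta\sum_i\|m_i\|^2$, where the rational $\delta>0$ is so small that this term is always less than $1/D$. Every minimizer of the new energy minimizes $U$, and the slopes become strictly increasing.

Minimization of $W$ over $\mathcal L^V$ splits over the classes. Since $|x_i(t)-x_j(t)|=|y_i(t)-y_j(t)|$, each part is a cut problem in the variables $y$ with constraints (3). By Theorem 3, any choice of minimum cuts assembles into codes. □

For $d=1$ each class is a single gap, and we recover the $k$ cuts of [2].

**Evaluation of $\widehat{\mathbf m}_{\rm gaus}$.** Here sufficiency is a direct extension of the scalar construction.

**Proposition 5.** *For an orthogonal lattice, $\widehat{\mathbf m}_{\rm gaus}$ is found by one minimum cut in a network with $n|P|+2$ nodes.*

*Proof.* Write $m_i=o+\sum_px_i(p)v_p$, with Boolean variables satisfying $x_i(q)\le x_i(p)$ whenever $p\le q$. For comparable $p,q$, the product $x_i(p)x_i(q)$ equals one of its factors. For incomparable $p,q$, its coefficient in $\|m_i\|^2$ is zero. So $\|m_i\|^2$ is affine in $x_i$ on the feasible set. The only nonlinear terms left in (1) are $-2\beta_{ij}\langle v_p,v_q\rangle x_i(p)x_j(q)$, and their coefficients are nonpositive. □

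## 4. Necessity of the conditions

In the hardness statements $\mathcal M$ is fixed. The graph, the weights, and the features form the input.

Call a pair of labels *exposed* if it is exactly the set of minimizers on $\mathcal M$ of a nonnegative rational combination of functions $\rho(f,\cdot)$, $f\in\mathbb Q^d$. For oriented pairs $e=(a,b)$ and $e'=(a',b')$ put
$$J(e,e')=\rho(a,b')+\rho(b,a')-\rho(a,a')-\rho(b,b').$$
Reversing either pair changes the sign of $J$, and $J(e,e)>0$. An orientation of all exposed pairs is *coherent* if $J(e,e')\ge0$ for any two of them.

**Proposition 6.** *In either model, if there is no coherent orientation, minimization of (1) is NP-hard.*

*Proof.* Each nonzero value of $J$ prescribes the relative orientation of two pairs. If these prescriptions are inconsistent, they are inconsistent along a cycle. So there are oriented exposed pairs $e_0,\dots,e_r$ with $J(e_{j-1},e_j)>0$ and with $e_r$ the reverse of $e_0$.

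An observation can carry several data terms: replace it by copies joined by arcs of large weight. Using a large multiple of an exposing function, we can therefore confine it to an exposed pair $(a,b)$. Its label is then a Boolean variable $x$, with $x=0$ for $a$.

An arc of weight $2/J(e,e')>0$ between observations confined to $e$ and $e'$ contributes $|x-x'|$ plus affine terms. These can be cancelled up to a constant, since $\rho(a,\cdot)$ and $\rho(b,\cdot)$ restrict to positive multiples of $x$ and $1-x$.

Given an instance of the NP-hard maximum cut problem [17], represent each vertex by an observation confined to $e_0$. Represent each edge by a path whose inner observations are confined to $e_1,\dots,e_{r-1}$. Up to a constant, the least cost of this path is $0$ if its ends have different labels and $1$ otherwise. A minimizer of (1) thus gives a maximum cut. Polynomially bounded weights suffice. □

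**The exponential model.**

**Theorem 7.** *Let $\mathcal M\subset\mathbb Q^d$ be finite. If $\mathcal M$ is balanced, $\widehat{\mathbf m}_{\exp}$ is computed in polynomial time by the cuts of Corollary 4. Otherwise its computation, for arbitrary graphs, nonnegative weights, and rational features, is NP-hard.*

*Proof.* Only the second assertion remains. Karzanov [9] proved the following. Fix a finite rational metric in which some three points have no point lying metrically between each two of them. Then it is NP-hard to minimize $\sum\beta_{ij}\rho(m_i,m_j)$ when some of the $m_i$ are prescribed.

In the $\ell_1$ metric, the only point between each two of three points is their coordinatewise median. Labels can be prescribed by large data terms. This settles the case where $\mathcal M$ is not closed under medians.

Let $\mathcal M$ be closed under medians. By Proposition 6, it suffices to derive the signs of Definition 1 from a coherent orientation. In this model
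$$J((a,b),(c,c'))=2\sum_{s\in T}w(s)(\chi_b(s)-\chi_a(s))(\chi_{c'}(s)-\chi_c(s)).$$
The function $\rho(a,\cdot)+\rho(b,\cdot)$ is minimal exactly on the box spanned by $a$ and $b$. Also, features at the corners of $H$ give all the functions $\sum_\alpha\pm a^\alpha$ up to constants. So every rational linear function can be used in exposing a pair.

For a gap $t$, choose a closest pair of labels on opposite sides of $t$. Their box contains no other label, so the pair is exposed. Let $(a,b)$ be its orientation, and put $\sigma(t)=\chi_b(t)-\chi_a(t)$.

The median of $a$, $b$, and any label $c$ is $a$ or $b$. Hence, on the gaps separating $a$ from $b$, the code of $c$ agrees entirely with that of $a$ or entirely with that of $b$. For every oriented exposed pair $(c,c')$ we obtain
$$0\le J((a,b),(c,c'))=2\|a-b\|_1\,\sigma(t)(\chi_{c'}(t)-\chi_c(t)).\tag{6}$$

Now let $[p,q]$ be a link. Choose a closest pair of labels $c,c'$ projecting to $p,q$. Let $\ell$ be a rational linear function that is minimal on the polygon exactly along the line of the link. A label minimizing $\ell+\rho(c,\cdot)+\rho(c',\cdot)$ lies in the box of $c,c'$ and projects to $p$ or $q$. By the choice of the pair, it is $c$ or $c'$. So the pair is exposed, and (6) gives the condition of Definition 1 for this link. □

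**The Gaussian model.** Here $J((a,b),(a',b'))=2\langle b-a,b'-a'\rangle$. Let $N(f)$ be the set of labels nearest to $f\in\mathbb R^d$. If $N(f)$ is a pair, that pair is exposed, because $f$ can be moved slightly to a rational point of the bisecting hyperplane.

**Proposition 8.** *If the Gaussian model has a coherent orientation, then $\mathcal M$ is an orthogonal lattice.*

*Proof.* Let $C$ be the convex cone generated by the vectors $b-a$ of the oriented exposed pairs. Any two vectors of $C$ have nonnegative inner product. Hence the relation $f\le f'$, defined by $f'-f\in C$, is a partial order. We use two consequences. If $0\le u'\le u$, then $u'$ is orthogonal to every vector of $C$ orthogonal to $u$. If moreover $u'\ne u$, then $\|u'\|<\|u\|$.

If $v\le a,b\le c$, multiply the two expressions in
$$a+b-v-c=(a-v)-(c-b)=(b-v)-(c-a)$$
to obtain
$$\|a+b-v-c\|^2\le\langle a-v,b-v\rangle+\langle c-a,c-b\rangle.\tag{7}$$
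Covers below refer to the order on $\mathcal M$. Reversing all orientations preserves coherence, so every statement has a dual for the reversed order.

*Step 1. Suppose that $f'-f$ has nonnegative inner product with all of $C$, as it does when $f\le f'$. If $a\in N(f)$, $a'\in N(f')$, and one of these sets is a singleton, then $a\le a'$.*

Moving a point slightly towards one of its nearest labels makes that label the only nearest one. So a small common translation makes both sets singletons. Points with three nearest labels lie in finitely many affine subspaces of codimension two, and a further small translation makes the segment $[f,f']$ avoid them.

Whenever the nearest label changes from $b$ to $b'$ along the segment, the pair is exposed and $\langle f'-f,b'-b\rangle>0$. Its orientation must be $(b,b')$. This proves the claim.

Let $h$ be the sum of the generators of $C$. It has positive inner product with each of them. Taking $f=-Kh$ with $K$ large and $f'$ any label, we see that $\mathcal M$ has a least element $o$.

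*Step 2. If distinct labels $a,b$ cover $v$, and $\mu=(a+b)/2$, there is $c\in N(\mu)$ with $c\ge a,b$ and $c-a\perp c-b$.*

Place the origin at $v$. For $1/2<\theta<1$, Step 1 shows that every label in $N(\theta a)$ lies between $0$ and $a$. Thus $N(\theta a)=\{a\}$, and likewise $N(\theta b)=\{b\}$. By Step 1, any $c\in N(\theta(a+b))$ satisfies $c\ge a,b$. For $\theta$ close to $1/2$ it belongs to $N(\mu)$. Therefore
$$0\le\langle c-a,c-b\rangle=\|c-\mu\|^2-\|a-\mu\|^2\le0.$$

*Step 3. If labels satisfy $v\le a,b$ and $a-v\perp b-v$, then $a+b-v$ is a label.*

Use induction on $\|a-v\|^2+\|b-v\|^2$, which takes finitely many values. The claim is trivial if $a=v$ or $b=v$. If both labels cover $v$, Step 2 and (7) give $c=a+b-v$. Otherwise we may assume that $v<z<a$ for some label $z$. By induction $z'=z+b-v$ is a label. Applying induction to $z\le a,z'$ shows that $a+z'-z=a+b-v$ is a label.

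*Step 4. If distinct labels $a,b$ cover $v$, then $a-v\perp b-v$, and $a+b-v$ is a label covering both.*

Take $c$ from Step 2. By the dual of Step 3, $v'=a+b-c$ is a label, and $v'\le a,b$. It is as close to $\mu$ as $c$ is, so $v'\in N(\mu)$. Since $\mu\ge v$, Step 1 gives $v'\ge v$. As $a,b$ are distinct covers, $v'=v$. This proves orthogonality and $c=a+b-v$.

If a label $z$ satisfied $a<z<c$, the dual of Step 3 would give a label $z+b-c$ strictly between $v$ and $b$. So $c$ covers $a$, and by symmetry it covers $b$.

*Step 5. The set $\mathcal M$ is a lattice, and*
$$(a\wedge b)+(a\vee b)=a+b,\qquad a-(a\wedge b)\ \perp\ b-(a\wedge b).\tag{8}$$

Let $z$ be any label below $a$ and $b$, for instance $o$. Place chains of covers from $z$ to $a$ and from $z$ to $b$ along two sides of a rectangular array. Fill the array cell by cell. Suppose that the steps from the first corner $r$ of a cell are $\delta$ and $\delta'$.

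- If $\delta=\delta'$, put $r+\delta$ at the fourth corner. Both new steps are zero.
- Otherwise put $r+\delta+\delta'$ there. Both steps are copied to the opposite sides.

By Step 4, all entries are labels, every step is zero or a cover, and $\delta\perp\delta'$ in the second case.

Let $c$ be the last entry. Then $c-b$ is the sum of those steps of the chain to $a$ that are copied across the whole array, and $c-a$ is the corresponding sum for the chain to $b$. Any two such steps, one from each chain, meet in a cell of the second kind. Hence $c\ge a,b$, $c-a\perp c-b$, and $c-b\le a-z$.

By the dual of Step 3, $v=a+b-c$ is a label. It satisfies $z\le v\le a,b$ and $a-v\perp b-v$. By (7), any lower bound and any upper bound with these orthogonality properties sum to $a+b$. So $v$ and $c$ do not depend on $z$, and $v$ is the greatest lower bound. Dually, $c$ is the least upper bound.

*Step 6. The representation.*

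By (8), the labels $a$, $a\wedge b$, and $a\vee b$ determine $b$. A lattice with this cancellation property is distributive. It is therefore isomorphic to the lattice of down-sets of its set $P$ of join-irreducible elements [18].

For $p\in P$, let $p_*$ be the unique label covered by $p$, and put $v_p=p-p_*\in C$. When a down-set is enlarged by one element $p$, its label $a$ becomes $a\vee p$, and $a\wedge p=p_*$. By (8), the label increases by $v_p$. This gives the formula in Definition 2.

If $p,q$ are incomparable, then $0\le v_p\le p-(p\wedge q)$ and $0\le v_q\le q-(p\wedge q)$. So $v_p\perp v_q$ by (8). □

Propositions 5, 6, and 8 together give the second classification.

**Theorem 9.** *Let $\mathcal M\subset\mathbb Q^d$ be finite. If $\mathcal M$ is an orthogonal lattice, $\widehat{\mathbf m}_{\rm gaus}$ is computed in polynomial time by one minimum cut. Otherwise its computation, for arbitrary graphs, nonnegative weights, and rational features, is NP-hard.*

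*Remark 2.* Both conditions can be tested in polynomial time from the list of labels, so the algorithms remain polynomial when $\mathcal M$ is part of the input. For Definition 1, check all triples, compute the planar hulls, and solve the parity equations for the signs.

For Definition 2, join two labels if the closed ball having them as a diameter contains no third label. In an orthogonal lattice this is the cover graph. To see this, note that distinct down-sets give distinct labels, because the sums over $I\setminus I'$ and $I'\setminus I$ are orthogonal. If $I,I'$ are incomparable, the ball contains $m(I\cap I')$. If they are nested, it contains every intermediate label. If $I'=I\cup\{p\}$ and a third down-set $K$ omits $p$, then $\langle m(K)-m(I),v_p\rangle\le0$, which puts $m(K)$ outside the ball. The case $p\in K$ is dual.

Now try each label as $o$, and direct the edges by increasing graph distance from $o$. Let $P$ consist of the vertices with one incoming edge, ordered by reachability, and let $v_p$ be that edge. Verify Definition 2, rejecting as soon as more than $|\mathcal M|$ down-sets appear.

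## 5. Applications

For integers $d\ge2$ and $R\ge1$, let
$$\mathcal M_{d,R}=\{a\in\mathbb Z^d:\ |a^\alpha|+|a^\gamma|\le R\text{ for all }\alpha\ne\gamma\}.$$
For $d=2$ this is the set of displacements of at most $R$ grid steps. No choice of directions of the axes makes it a sublattice of $\mathbb R^d$. It is closed under medians: among three points, one is at least as large as their median in any two given signed coordinates.

Say that a gap has rank $j$ if it separates the absolute values $j-1$ and $j$. A link crosses a gap of rank $j$ outwards and a gap of rank $R+1-j$, on another axis, inwards. Definition 1 requires one of these gaps to be directed outwards and the other inwards.

- For $d=2$, direct the gaps of one axis outwards and those of the other inwards.
- For even $R$, direct the ranks $j\le R/2$ outwards and the others inwards.
- For odd $R$ and $d\ge3$, gaps of rank $(R+1)/2$ on three axes would need pairwise different directions, which is impossible.

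In the first two cases the exponential classifier is thus computed exactly by networks with $2Rdn$ inner nodes in total, although for even $R$ there are at least $(R+1)^d$ labels. In the third case it is NP-hard.

The two models have incomparable ranges. In the Gaussian model, $\mathcal M_{2,R}$ has exposed pairs in the directions $(1,0)$, $(0,1)$, $(1,1)$, and $(1,-1)$. These cannot be oriented coherently, so that model is NP-hard for every $R\ge1$. In the other direction, three labels form an orthogonal lattice exactly when their triangle is not acute. The labels $(0,0)$, $(2,1)$, $(4,0)$ therefore admit an exact Gaussian classifier by one cut. Their median is not a label, so the exponential classifier for them is NP-hard.
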